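# A Damped Grassmann–Rayleigh Quotient Iteration with a Convergence Radius Independent of the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann–Rayleigh quotient iteration (GRQI) refines a $p$-dimensional invariant subspace of a symmetric matrix at a cubic rate, but its convergence radius can be arbitrarily small when eigenvalues are close. We remove this defect by means of an imaginary shift proportional to the residual. For every $\alpha<\pi/4$ there is a proportionality constant, depending only on $\alpha$, for which the iteration converges cubically from every subspace whose largest canonical angle with the target is at most $\alpha$. The target need only have no eigenvalue in common with its orthogonal complement. No method can allow $\alpha=\pi/4$. A step still consists of one Sylvester equation, and the residual decays at a geometric rate independent of the matrix and of $p$. For fixed $p$, $\alpha$, and accuracy, the number of shifted solves is $O(p\log(1/\delta)/\log\log(1/\delta))$ as the relative gap $\delta$ tends to zero. In large dimension, every deterministic method based on shifted solves and matrix-vector products needs this order of work in the worst case merely to halve the error.

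**Key words.** Rayleigh quotient iteration, invariant subspace, Grassmann manifold, basin of attraction, oracle complexity

**AMS subject classifications.** 65F15, 65Y20

## 1. Introduction.

Suppose that an estimate of a $p$-dimensional invariant subspace $\mathcal V$ of a real symmetric $n\times n$ matrix $A$ is available. How accurate must it be before a fast iteration is certain to recover $\mathcal V$?

The known answers involve the spacing of the eigenvalues. The Riccati iterations analyzed by Stewart [15] and Demmel [7] are proved to converge when the residual is below a fixed fraction of the spectral separation. Newton's method on the Grassmann manifold [8, 11] and the GRQI of Smit [14] and Absil, Mahony, Sepulchre, and Van Dooren [1] converge cubically in a neighborhood that depends on $A$. Example 5.5 of [1] shows that the GRQI can leave a well-separated target because two eigenvalues *inside* the target are close. Recent refinement methods based on matrix multiplication [16] also need conditions on the eigenvalues.

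Two earlier papers address this difficulty directly. Absil, Sepulchre, Van Dooren, and Mahony [2] regularize a Newton-like subspace iteration by a multiple of the squared residual, and they observe much larger basins of attraction in experiments. For a single vector, Friess, Gilbert, and Scheichl [9] observe the same effect after adding an imaginary part, governed by the residual, to the Rayleigh shift. The convergence theorems in both papers are local. The radius proved in [9] shrinks with the gap, and a proof of the observed improvement is left open there.

We combine these two devices with the Sylvester equation of the GRQI, and we prove that the resulting iteration has a convergence radius that does not depend on $A$, $n$, or $p$.

**ALGORITHM 1.1 (damped GRQI).** *Fix $\gamma\ge4$ and an $n\times p$ matrix $X_{(0)}$ with orthonormal columns. For $k=0,1,2,\dots$:*

1. *Form $R=X_{(k)}^TAX_{(k)}$ and $r_k=\|AX_{(k)}-X_{(k)}R\|_2$. Stop if $r_k=0$.*
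2. *Find $W\in\mathbb C^{n\times p}$ such that*
$$AW-W(R+i\gamma r_kI)=X_{(k)}.\tag{1.1}$$
3. *Let $X_{(k+1)}$ be an orthonormal basis of the column space of $\operatorname{Im}W$.*

The radius is
$$\alpha(\gamma)=\frac\pi8+\frac12\arcsin\frac{1-4/\gamma}{\sqrt2}.\tag{1.2}$$
It equals $22.5^\circ$ for $\gamma=4$, exceeds $38^\circ$ for $\gamma=16$, and tends to the unimprovable value $45^\circ$ as $\gamma\to\infty$. If the largest canonical angle between the initial subspace and $\mathcal V$ is at most $\alpha(\gamma)$, then this angle never increases, and the residual decays at a geometric rate that depends only on $\gamma$. If, in addition, $\mathcal V$ shares no eigenvalue with $\mathcal V^\perp$, the iterates converge cubically to $\mathcal V$. The two spectra may be interlaced in any way, and the algorithm is told nothing about them.

For $p>1$ such a statement cannot be obtained by following the Ritz vectors one at a time, since they need not be close to eigenvectors (Remark 4.6). Our proof represents a step as an average along a curve of orthonormal bases. A Poincaré inequality on this curve yields a matrix inequality that controls all the canonical angles together.

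Section 2 collects facts on canonical angles, and section 3 gives the representation of a step as an average. The convergence theorem is stated and proved in section 4. Section 5 treats implementation and counts the steps. Section 6 compares the algorithm with known methods and proves a lower bound for all deterministic methods. Section 7 concludes.

## 2. Canonical Angles and Local Coordinates.

Throughout, $1\le p<n$, arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. As in [1], $\lfloor Y\rfloor$ is the column space of $Y$. We write $\succeq$ for the semidefinite order.

Let $\mathcal V$ be a $p$-dimensional invariant subspace of $A$, and let $(V|V_\perp)$ be an orthogonal matrix with $\lfloor V\rfloor=\mathcal V$. Put $A_1=V^TAV$ and $A_2=V_\perp^TAV_\perp$. The *gap* $\delta\ge0$ of $\mathcal V$ is the distance between the spectra of $A_1$ and $A_2$.

Let $X\in\mathbb R^{n\times p}$ have orthonormal columns, and put
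$$P=XX^T,\qquad X_1=V^TX,\qquad X_2=V_\perp^TX.$$
The canonical angles $\varphi_1\ge\dots\ge\varphi_p$ between $\lfloor X\rfloor$ and $\mathcal V$ have the singular values of $X_1$ as their cosines. We call $\theta=\varphi_1$ *the angle* between the two subspaces. It satisfies
$$\sin\theta=\|X_2\|=\|(I-P)V\|=\|P-VV^T\|.\tag{2.1}$$
When $\theta<\pi/2$, the local coordinate $K=X_2X_1^{-1}$ is defined, and
$$\|K\|=\tan\theta,\qquad\|X_1^{-1}\|=(1+\tan^2\theta)^{1/2};\tag{2.2}$$
see [15] and [1, section 3].

We shall use the reflection $J=VV^T-V_\perp V_\perp^T$, familiar from the double-angle theorems of Davis and Kahan [6]. It commutes with $A$. The matrix
$$C=X^TJX=2X_1^TX_1-I$$
has the eigenvalues $\cos2\varphi_j=1-2\sin^2\varphi_j$. Thus $C$ is positive definite exactly when $\theta<\pi/4$.

Finally, put
$$R=X^TAX,\qquad B=AX-XR=(I-P)AX,\qquad r=\|B\|.$$
Since $r=\|AP-PA\|$ and $A$ commutes with $VV^T$, we have
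$$r\le2\|A\|\sin\theta.\tag{2.3}$$

## 3. A Geometrical View of the Damped Step.

Consider one step from $X$, with $r>0$, and let $\tau=\gamma r$. The operator $\mathbf TY=AY-YR$ is real and self-adjoint for the Frobenius inner product. Hence (1.1) has the unique solution $W=(\mathbf T-i\tau)^{-1}X$, and the next subspace is spanned by
$$Z=\tau\operatorname{Im}W=\tau^2(\mathbf T^2+\tau^2)^{-1}X.\tag{3.1}$$
Replacing $X$ by $XU$, with $U$ orthogonal, replaces $Z$ by $ZU$. The step therefore depends only on $\lfloor X\rfloor$.

For a bounded function $u$ on $\mathbb R$, write
$$\mathbb Eu=\frac\tau2\int_{-\infty}^\infty u(t)e^{-\tau|t|}\,dt.$$
For vector-valued $u$, put $\operatorname{Var}u=\mathbb E\|u-\mathbb Eu\|^2=\mathbb E\|u\|^2-\|\mathbb Eu\|^2$. Since $\mathbb Ee^{i\lambda t}=\tau^2/(\lambda^2+\tau^2)$ for real $\lambda$, equation (3.1) becomes
$$Z=\mathbb EX(t),\qquad X(t)=e^{it\mathbf T}X=e^{itA}Xe^{-itR}.\tag{3.2}$$
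Each $X(t)$ has orthonormal columns. Differentiating and using $X^TB=0$ gives
$$X'(t)=ie^{itA}Be^{-itR},\qquad\|X'(t)\|=r,\qquad X(t)^*X'(t)=0,\qquad\mathbf TZ=-i\,\mathbb EX'(t).\tag{3.3}$$

The subspaces $\lfloor X(t)\rfloor$ all have the same canonical angles with $\mathcal V$. The matrix shift $R$ selects bases for them whose velocity is orthogonal to the subspace, and the algorithm averages these bases over a short arc.

Averaging followed by orthonormalization is the mechanism of diffusion generated schemes for harmonic maps [13]. This analogy suggested the plan of section 4: a maximum principle in a convex ball of the Grassmann manifold (compare [10]), followed by a weighted estimate of the derivative. No result of that theory is needed. We use only the following two classical inequalities. The first is the Cramér–Rao bound, and the second is the Poincaré inequality for the two-sided exponential distribution [5].

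**LEMMA 3.1.** *Let $u:\mathbb R\to\mathbb C^m$ be continuously differentiable, with $u$ and $u'$ bounded. Then*
$$\|\mathbb Eu'\|^2\le\tau^2\operatorname{Var}u\le4\,\mathbb E\|u'\|^2.\tag{3.4}$$

*Proof.* Integration by parts gives $\mathbb Eu'=\tau\,\mathbb E[\operatorname{sign}(t)u]$. Subtracting the constant $\mathbb Eu$ from $u$ and applying the Cauchy–Schwarz inequality proves the first bound. The same identity, applied to $\operatorname{sign}(t)\|u(t)-u(0)\|^2$, gives
$$\tau\,\mathbb E\|u-u(0)\|^2\le2\big(\mathbb E\|u-u(0)\|^2\big)^{1/2}\big(\mathbb E\|u'\|^2\big)^{1/2}.$$
The second bound follows because $\operatorname{Var}u\le\mathbb E\|u-u(0)\|^2$. ∎

The undamped GRQI can produce a rank-deficient matrix. This does not happen here, whatever $X$ may be.

**PROPOSITION 3.2.** *The matrix $G=Z^TZ$ satisfies*
$$\tfrac78I\preceq(1-2\gamma^{-2})I\preceq G\preceq I.\tag{3.5}$$

*Proof.* For a unit vector $v$,
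$$v^*(I-G)v=\operatorname{Var}(X(t)v).\tag{3.6}$$
This is nonnegative and is at most $\mathbb E\|X(t)v-Xv\|^2\le r^2\,\mathbb Et^2=2/\gamma^2$. ∎

## 4. Convergence of the Damped GRQI.

Our main result is the following theorem. Here $\theta_k$ is the angle between $\lfloor X_{(k)}\rfloor$ and $\mathcal V$. If the algorithm stops, the sequence of iterates is continued as a constant.

**THEOREM 4.1.** *Let $A$ be real symmetric, let $\mathcal V$ be a $p$-dimensional invariant subspace of $A$ with gap $\delta\ge0$, and let $\gamma\ge4$. Suppose that $\theta_0\le\alpha(\gamma)$. Put*
$$c=\cos2\theta_0,\qquad M=\frac{2\gamma^2}{c}\,\|V_\perp^TX_{(0)}\|_F^2\le\frac{\gamma^2p}{c}.$$
*Then Algorithm 1.1 has the following properties.*

(i) *(Monotone angles) For each $m\le p$, the sum of the squared sines of the $m$ largest canonical angles with $\mathcal V$ is nonincreasing in $k$. In particular, $\theta_{k+1}\le\theta_k$.*

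(ii) *(Gap-free decay) For $k\ge1$,*
$$r_k\le\frac{r_0}{\sqrt c}\Big(1+\frac c{\gamma^2}\Big)^{-k/2},\qquad r_k\le r_0\Big(\frac Mk\Big)^{k/2},\qquad r_k\le2\gamma\,r_{k-1}\sin\theta_{k-1}.\tag{4.1}$$

(iii) *(Convergence) The iterates converge to an invariant subspace. If $\delta>0$, the limit is $\mathcal V$, and for every $k\ge0$,*
$$\sin\theta_k\le\frac{\pi r_k}\delta,\qquad r_{k+1}\le\frac{40\gamma^2}{\delta^2}\,r_k^3,\qquad\sin\theta_{k+1}\le\frac{160\gamma^2\|A\|^2}{\delta^2}\sin^3\theta_k.\tag{4.2}$$

The lemmas below concern a single step with $r>0$ and $\theta\le\theta_0\le\alpha(\gamma)$, so that $cI\preceq C\preceq I$. A subscript $+$ refers to the next subspace, which we represent by the orthonormal basis $ZG^{-1/2}$.

### 4.1. Monotonicity of the Canonical Angles.

Define
$$\bar C=\mathbb E\big[X(t)^*JX(t)\big]=\mathbb E\big[e^{itR}Ce^{-itR}\big].$$
This is an average of unitary conjugates of $C$. In particular, $\bar C\succeq cI$ and $\operatorname{tr}\bar C=\operatorname{tr}C$. The central estimate says that averaging the bases gives at least as much as averaging the forms.

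**LEMMA 4.2.** *For every $v\in\mathbb C^p$,*
$$\operatorname{Var}(V^TX(t)v)\le\operatorname{Var}(V_\perp^TX(t)v).\tag{4.3}$$
*Consequently,*
$$Z^TJZ\succeq\bar C.\tag{4.4}$$

*Proof.* Put $X_1(t)=V^TX(t)$, $X_2(t)=V_\perp^TX(t)$, and $\kappa=\tan\theta$. The local coordinate of the curve is
$$K(t)=X_2(t)X_1(t)^{-1}=e^{itA_2}Ke^{-itA_1},$$
so $\|K(t)\|=\kappa$. We omit the argument $t$ in the rest of the proof. From $K'=(X_2'-KX_1')X_1^{-1}$, (2.2), and (3.3), we obtain
$$\|K'\|\le\|(-K\,|\,I)\|\;r\;\|X_1^{-1}\|=(1+\kappa^2)r.$$
The relation $X^*X'=0$ reads $X_1^*(X_1'+K^*X_2')=0$. Since $X_1$ is invertible,
$$X_1'=-K^*X_2'.\tag{4.5}$$

Let $a=X_1v$ and $b=X_2v$, and consider the function
$$u=a+K^*(b-\mathbb Eb).$$
By (4.5), the terms containing $a'$ and $b'$ cancel in its derivative, leaving $u'=(K')^*(b-\mathbb Eb)$. The second inequality in (3.4) gives
$$\sqrt{\operatorname{Var}u}\le\frac{2(1+\kappa^2)}\gamma\sqrt{\operatorname{Var}b}.$$
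The square root of the variance is a seminorm, and the variance of $K^*(b-\mathbb Eb)$ is at most $\kappa^2\operatorname{Var}b$. Therefore
$$\sqrt{\operatorname{Var}a}\le\Big(\kappa+\frac{2(1+\kappa^2)}\gamma\Big)\sqrt{\operatorname{Var}b}.$$
The factor in parentheses increases with $\theta$. It equals $1$ when $\sin2\theta-\cos2\theta=1-4/\gamma$, that is, at $\theta=\alpha(\gamma)$. This proves (4.3). Finally,
$$v^*Z^TJZv=\|\mathbb Ea\|^2-\|\mathbb Eb\|^2=v^*\bar Cv-\operatorname{Var}a+\operatorname{Var}b\ge v^*\bar Cv.\qquad∎$$

We can now prove part (i). By (4.4),
$$C_+=G^{-1/2}Z^TJZG^{-1/2}\succeq G^{-1/2}\bar CG^{-1/2}.\tag{4.6}$$
The last matrix has the same eigenvalues as $\bar C^{1/2}G^{-1}\bar C^{1/2}$, which dominates $\bar C$ by (3.5). Thus each ordered eigenvalue of $C_+$ is at least the corresponding eigenvalue of $\bar C$.

The sum of the $m$ smallest eigenvalues of a Hermitian matrix is concave and unitarily invariant. It is therefore at least as large for $\bar C$ as for $C$. Since the eigenvalues of $C$ are $1-2\sin^2\varphi_j$, this proves (i) for one step. In particular $\theta_+\le\theta$, so the hypothesis persists and (i) follows by induction.

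### 4.2. Gap-Free Decay of the Residual.

We measure the residual against the form $J$ by setting
$$w=\|BC^{-1/2}\|=\max_{0\ne x\in\lfloor X\rfloor}\frac{\|(I-P)Ax\|}{(x^TJx)^{1/2}}.$$
This quantity depends only on the subspace, and
$$r\le w\le r/\sqrt c.\tag{4.7}$$

**LEMMA 4.3.** *One has $(1+c/\gamma^2)\,w_+^2\le w^2$.*

*Proof.* Take unit vectors $v\in\mathbb R^p$ and $\zeta\in\lfloor Z\rfloor^\perp$, and put $d=|\zeta^TAZv|$. Since $\zeta^TZ=0$, (3.3) gives
$$d=|\zeta^T(\mathbf TZ)v|=|\mathbb E\,\zeta^TX'(t)v|.$$
We estimate this number in two ways.

First, the function $y(t)=X(t)^*\zeta$ has mean $Z^T\zeta=0$, and $d\le\|\mathbb Ey'\|$. By the first inequality in (3.4),
$$\mathbb E\|y\|^2\ge d^2/\tau^2.$$

Second, $X'(t)v$ is orthogonal to $\lfloor X(t)\rfloor$. The component of $\zeta$ orthogonal to that subspace has squared norm $1-\|y(t)\|^2$. Moreover,
$$\mathbb E\|X'(t)v\|^2=\mathbb E\|Be^{-itR}v\|^2\le w^2\,v^T\bar Cv.$$
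The Cauchy–Schwarz inequality now gives
$$d^2\le w^2\,(v^T\bar Cv)\,\big(1-\mathbb E\|y\|^2\big)\le w^2\,(v^T\bar Cv)\,\big(1-d^2/\tau^2\big).$$
Since $w^2(v^T\bar Cv)/\tau^2\ge c/\gamma^2$, it follows from (4.4) that
$$(1+c/\gamma^2)\,d^2\le w^2\,v^T\bar Cv\le w^2\,(Zv)^TJ(Zv).$$
Maximizing over $\zeta$ and then over $v$ proves the lemma. ∎

**LEMMA 4.4.** *One has*
$$r_+\le2\gamma r\sin\theta,\qquad\Big(\frac{r_+}r\Big)^2\le\frac{\gamma^2}c\,(\operatorname{tr}C_+-\operatorname{tr}C).$$

*Proof.* We have $(I-P_+)AZ=(I-P_+)\mathbf TZ$. By (3.3), (3.4), and (3.6),
$$\|(\mathbf TZ)v\|^2\le\tau^2\,v^*(I-G)v\quad\text{for all }v.$$
Hence
$$r_+^2\le\tau^2\|G^{-1}-I\|.\tag{4.8}$$
For a unit vector $v$, (4.3) shows that the variance in (3.6) is at most $2\operatorname{Var}(V_\perp^TX(t)v)\le2\sin^2\theta$. Thus $\|G^{-1}-I\|\le\frac{16}7\sin^2\theta$, and the first assertion follows.

By (4.6), $\bar C\succeq cI$, and $G^{-1}\succeq I$,
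$$\operatorname{tr}C_+\ge\operatorname{tr}\bar C+\operatorname{tr}\big((G^{-1}-I)\bar C\big)\ge\operatorname{tr}C+c\,\|G^{-1}-I\|.$$
Together with (4.8), this gives the second assertion. ∎

The first bound in (4.1) follows from Lemma 4.3 and (4.7), and the third is contained in Lemma 4.4. For the second we may assume $r_k>0$. The trace of $C$ starts at $p-2\|V_\perp^TX_{(0)}\|_F^2$ and never exceeds $p$. Summing the second inequality of Lemma 4.4 therefore gives
$$\sum_{j=0}^{k-1}\Big(\frac{r_{j+1}}{r_j}\Big)^2\le M.$$
The inequality between arithmetic and geometric means yields $(r_k/r_0)^2\le(M/k)^k$. This proves (ii).

### 4.3. Cubic Convergence.

By compactness, a subsequence of the iterates converges to a subspace $\mathcal V'$. It is invariant because $r_k\to0$. Part (i) can be applied with $\mathcal V'$ in place of $\mathcal V$, starting from any sufficiently late member of the subsequence. Hence the whole sequence converges to $\mathcal V'$.

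Now suppose that $\delta>0$. We use the following theorem of Bhatia, Davis, and McIntosh [4]; see also [3, section VII.2]. *If $H_1$ and $H_2$ are Hermitian and their spectra are at distance at least $g>0$, then*
$$\|Y\|\le\frac\pi{2g}\,\|H_1Y-YH_2\|\quad\text{for every }Y.\tag{4.9}$$

Let $\mathbf T_2Y=A_2Y-YR$ and $\Phi=\tau^2(\mathbf T_2^2+\tau^2)^{-1}$.

**LEMMA 4.5.** *With $\omega=2\pi^2\tau^2/\delta^2$, one has $\|\Phi Y\|\le\omega\|Y\|$ for every $Y$. Moreover, $\sin\theta\le\pi r/\delta$.*

*Proof.* Since $\Phi Y=\mathbb E[e^{itA_2}Ye^{-itR}]$, we always have $\|\Phi Y\|\le\|Y\|$. Both assertions are therefore immediate if $r>\delta/2$.

Let $r\le\delta/2$. If $Rv=\rho v$ and $\|v\|=1$, then
$$(A_1-\rho I)X_1v=V^T(I-P)Bv.$$
The right-hand side has norm at most $r\sin\theta$, while $\|X_1v\|\ge\cos\theta$. So $\rho$ is within $r\tan\theta\le\delta/2$ of the spectrum of $A_1$. The spectra of $R$ and $A_2$ are thus at least $\delta/2$ apart, and (4.9) gives $\|\mathbf T_2^{-1}Y\|\le(\pi/\delta)\|Y\|$. The assertions follow from the identities $\Phi=\tau^2\mathbf T_2^{-2}(I-\Phi)$ and $\mathbf T_2X_2=V_\perp^TB$. ∎

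Put $\sigma=\sqrt{7/8}$, a lower bound for the singular values of $Z$. From $V_\perp^TZ=\Phi X_2$ we obtain
$$\sin\theta_+\le\sigma^{-1}\omega\sin\theta\le40\gamma^2\delta^{-2}r^2\sin\theta.$$
With (2.3), this is the last bound in (4.2).

Next, $V_\perp^T\mathbf TZ=\Phi(V_\perp^TB)$, and $\|\mathbf TZ\|\le r$ by (3.3). Splitting $\mathbf TZ$ along $\mathcal V^\perp$ and $\mathcal V$, and using (2.1), we find
$$r_+\le\sigma^{-1}\|(I-P_+)\mathbf TZ\|\le\sigma^{-1}(\omega r+r\sin\theta_+)\le\sigma^{-1}(1+\sigma^{-1}\sin\theta)\,\omega r\le2\omega r.$$
Since $4\pi^2<40$, this is the middle bound. The first bound is in Lemma 4.5, and it shows that the limit is $\mathcal V$. The proof of Theorem 4.1 is complete.

**REMARK 4.6.** A small angle does not make the Ritz vectors close to eigenvectors. Let $n=p+1$ and $A=\operatorname{diag}(\epsilon,2\epsilon,\dots,p\epsilon,1)$. Let $\mathcal V$ be spanned by the first $p$ coordinate vectors, and take $K=\kappa u^T$ with $u=p^{-1/2}(1,\dots,1)^T$ and $\kappa>0$ small. As $\epsilon\to0$, one Ritz vector tends to the direction of $(u^T,\kappa)^T$. The cosine of the angle between this direction and any eigenvector in $\mathcal V$ is below $p^{-1/2}$.

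**REMARK 4.7.** The limit $\pi/4$ in (1.2) is optimal. Let $A$ have simple eigenvalues and orthonormal eigenvectors $v_j$. The span of $v_1,\dots,v_{p-1},v_p+v_{p+1}$ is at angle $\pi/4$ from two different invariant subspaces with positive gaps. No method can converge to both.

**EXAMPLE 4.8.** In [1, Example 5.5], $A=\operatorname{diag}(1.01,1,2)$ and the initial subspace has coordinate $K=(0.1232,\,0.1593)$ relative to the span of the first two coordinate vectors. The GRQI converges to a different invariant subspace. Here $\|K\|<0.21<\tan(\pi/8)$, so Algorithm 1.1 converges to the intended subspace for every $\gamma\ge4$.

## 5. Practical Implementation of the Algorithm.

### 5.1. Cost of a Step.

The decoupling used in [1, section 6] carries over. Rotate the basis so that $R=\operatorname{diag}(\rho_1,\dots,\rho_p)$. Then (1.1) splits into the systems
$$\big(A-(\rho_j+i\gamma r)I\big)w_j=x_j,\qquad j=1,\dots,p.$$
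A step thus uses $p$ complex shifted solves and $p$ products with $A$. The remaining work, including the computation of $r$ from $B^TB$, takes $O(np^2)$ operations. For tridiagonal $A$ the total is $O(np^2)$, as for the GRQI.

The systems are nonsingular whenever $r>0$. By Proposition 3.2, the matrix to be orthonormalized has condition number at most $\sqrt{8/7}$. The number $r$ is a natural stopping criterion, since $\lfloor X\rfloor$ is exactly invariant for $A-BX^T-XB^T$, a perturbation of $A$ of norm $r$.

### 5.2. Number of Steps.

**COROLLARY 5.1.** *Under the hypotheses of Theorem 4.1, let $\delta>0$ and $0<\varepsilon\le1/2$. Then $\sin\theta_k\le\varepsilon$ for*
$$k\ge k_0+\lceil\log_3\log_2(1/\varepsilon)\rceil,$$
*where $k_0=O(\log(2+r_0/\delta))$ with a constant depending only on $\gamma$. There is also a number $\ell_0(\gamma)$ such that, if $\|A\|\le1$ and $\ell=\log(1/\delta)\ge\max(p^2,\ell_0)$, one may take*
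$$k_0=\lceil16\,\ell/\log\ell\rceil.$$

*Proof.* By (4.2), the numbers $e_k=7\gamma r_k/\delta$ satisfy $\sin\theta_k\le e_k$ and $e_{k+1}\le e_k^3$. It suffices to reach $e_{k_0}\le1/2$. Since $c\ge\cos2\alpha(\gamma)>0$, the first bound in (4.1) gives the first value of $k_0$.

For the second, $M\le\gamma^2\sqrt\ell/c$, so $k_0/M\ge\ell^{1/4}$ once $\ell$ is large in terms of $\gamma$. The second bound in (4.1) then gives
$$r_{k_0}\le\ell^{-k_0/8}\le\delta^2\le\delta/(14\gamma).\qquad∎$$

## 6. Comparison with Other Methods.

### 6.1. Known Refinement Methods.

Table 6.1 lists the conditions under which the methods of section 1 are proved to reach a prescribed invariant subspace with positive gap.

**Table 6.1.** *Convergence guarantees for symmetric matrices.*

| Method | Order | Proved region of convergence |
|---|---|---|
| Riccati iterations [15, 7] | 1 or 2 | residual below a fraction of the separation |
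| Grassmann Newton methods [8, 2] | 3 | a neighborhood depending on $A$ |
| GRQI [14, 1] | 3 | a neighborhood depending on $A$ |
| Complex-projected RQI, $p=1$ [9] | 2 or 3 | a radius that tends to $0$ with the gap |
| Algorithm 1.1 | 3 | $\theta_0\le\alpha(\gamma)$, for all $A$, $n$, $p$ |

For the GRQI the dependence on $A$ is real, already when $p=1$. For $A=\operatorname{diag}(0,\delta,1)$, the vector $(\sqrt{1-\delta},t,\sqrt\delta)^T$ has Rayleigh quotient $\delta$. If $t\ne0$, nearby vectors are mapped arbitrarily close to the second eigenvector. Yet they are arbitrarily close to the first eigenvector when $t$ and $\delta$ are small.

### 6.2. A Lower Bound for Deterministic Methods.

The gap has disappeared from the radius, but it remains in the step count. We now show that this is unavoidable.

Consider a deterministic method that receives $X_{(0)}$ and accesses $A$ only through *queries*. A query returns either $Ab$ or $(A-zI)^{-1}b$, where $b\in\mathbb C^n$ and $z\in\mathbb C$ may depend on all earlier answers. If $z$ is an eigenvalue, the Moore–Penrose inverse is used. Storage and all other computations are free.

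**THEOREM 6.1.** *Let $0<\theta<\pi/4$, $s=\sin\theta$, $\delta>0$, and $n\ge36(N+p)^2$. Consider all inputs in which $A$ is real symmetric, $\|A\|\le1$, and $\lfloor X_{(0)}\rfloor$ is within angle $\theta$ of a $p$-dimensional invariant subspace $\mathcal V$ with gap at least $\delta$. Suppose that a deterministic method makes at most $N$ queries and, on every such input, returns a $p$-dimensional subspace whose angle with $\mathcal V$ has sine at most $s/2$. Then*
$$5\Big(\frac Np+4\Big)\log\frac{24(N+p)}s>\log\frac1\delta.\tag{6.1}$$

We construct the matrix while the method runs, as in Nemirovsky's lower bounds for matrix-vector products [12]. Whenever a shift approaches a target eigenvalue, we move that eigenvalue without changing any earlier answer.

Append $p$ product queries whose vectors $b$ form a basis of the returned subspace. There are then at most $N'=N+p$ queries. Set
$$D=4N'+2,\qquad\beta=\frac{s^2}{16D^2},\qquad\xi=\frac\beta{32D^2},\qquad\eta=\frac\xi{2D}=\frac{s^2}{(4D)^5},$$
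and let $m$ be the least integer greater than $N'/p$.

The *nodes* with center $a$ and width $h$ are
$$t_j=a+h\cos\frac{(2j-1)\pi}{2D},\qquad j=1,\dots,D.$$
Since $D$ is even, $|t_j-a|\ge h\sin(\pi/2D)\ge h/D$.

**LEMMA 6.2.** *Let $q(\lambda)$ be a product of at most $N'$ factors $(\lambda-z)(\lambda-\bar z)$, each with $|z-a|\ge Dh$. Let $\mathcal F$ be the space of functions $g/q^2$, where $g$ is a real polynomial of degree less than $D$.*

(a) *For $f\in\mathcal F$ and real $x$ with $|x-a|\le\xi h$,*
$$|f(x)-f(a)|\le\frac\beta2\sum_j|f(t_j)|.$$

(b) *Consider a measure with weight $\beta$ at each node and an atom of weight at most $1$ at $a$. Replace that atom by any positive measure $\nu$ of equal mass on $[a-\xi h,a+\xi h]$. The node weights can then be adjusted so that the integral of every $f\in\mathcal F$ is unchanged. The adjusted weights are at least $\beta/2$ and have sum $D\beta$.*

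*Proof.* Let $l_j$ be the Lagrange polynomials of the nodes. In the variable rescaled to $[-1,1]$, they have the Chebyshev expansion
$$l_j(x)=\frac1D\Big(1+2\sum_{k=1}^{D-1}T_k(t_j)T_k(x)\Big).$$
Hence $|l_j|\le2$ and $|l_j'|\le2D^2/h$ on $[a-h,a+h]$.

On the same interval, $Q=q^2$ satisfies $|Q'/Q|\le4N'/((D-1)h)\le1/h$. The ratio of any two of its values there is thus at most $e^2$. The functions $L_j(x)=l_j(x)Q(t_j)/Q(x)$ therefore satisfy
$$|L_j'|\le e^2(2D^2+2)/h\le16D^2/h.$$
It follows that $|L_j(x)-L_j(a)|\le\beta/2$ for $|x-a|\le\xi h$.

Every $f\in\mathcal F$ equals $\sum_jf(t_j)L_j$, which proves (a). For (b), add $\int(L_j(a)-L_j(x))\,d\nu(x)$ to the weight at $t_j$. The sum of the node weights is unchanged because $1\in\mathcal F$. ∎

*Proof of Theorem 6.1.*

*The model.* We maintain a real Euclidean space
$$E=E_0\oplus L^2(\mu_1)\oplus\dots\oplus L^2(\mu_p),$$
where the $\mu_i$ are finitely supported probability measures. The operator $\hat A$ is zero on $E_0$ and is multiplication by $\lambda$ on each block $L^2(\mu_i)$.

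Each block has a current center $a$ and width $h$. Its measure has a *target atom* at $a$, weight $\beta$ at each current node, and possibly some older atoms. Its *disc* is $\{z:|z-a|<Dh\}$. Initially $E_0=\{0\}$, and block $i$ has center $(2i-1)/(2p)$, width $\eta$, and target weight $1-D\beta$. These discs are disjoint.

The *known vectors* are the columns of $X_{(0)}$ and the real and imaginary parts of all query vectors and answers. Each has a representative in $E$. Column $i$ of $X_{(0)}$ is represented by the function $1$ in block $i$. A block is *active* until it has been moved $m$ times. We preserve three properties.

1. The representatives have the same Gram matrix as the known vectors.
2. All earlier answers are correct for $\hat A$ and the representatives.
3. The disc of an active block contains no earlier shift. After $k$ queries, each representative is given on the target atom and current nodes of that block by a specified function $g/q$ with $\deg g\le2k$. Here $q$ is the product of $(\lambda-z)(\lambda-\bar z)$ over the shifts used. The function of an answer is that of its query vector multiplied by $\lambda$ or by $(\lambda-z)^{-1}$.

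We shall always have $\dim E\le n$. By property 1, there is then an isometry $\iota:E\to\mathbb R^n$ taking the representatives to the known vectors. By property 2, the matrix $A=\iota\hat A\iota^T$ is consistent with every answer given so far.

*Moving a block.* Suppose that the next shift $z$ lies in the disc of an active block. The two open discs of radius $\xi h/2=D\eta h$ with centers $a\pm\xi h/2$ are disjoint and lie in that disc. Choose one that does not contain $z$, and call its center $a'$.

Replace the target atom by the nodes with center $a'$ and width $\eta h$, each of weight $\beta$, together with a new target atom at $a'$ carrying the remaining mass. Adjust the old node weights by Lemma 6.2(b), using the earlier shifts only. The old nodes are never changed again.

Define the representatives on the new atoms by their rational functions, and keep their values on the other atoms. The product of two such functions belongs to $\mathcal F$, so property 1 is preserved. Properties 2 and 3 are preserved because products and solves act separately on each atom, and the new disc lies inside the old one. Since $m+1\le D$, every target weight remains at least
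$$1-(m+1)D\beta\ge1-s^2/16.$$

*Answering a query.* First make the move, if one is required. Then treat $\operatorname{Re}b$ and $\operatorname{Im}b$ in turn. Write the vector as a combination of known vectors plus a component orthogonal to them. Represent the first part by the same combination of representatives, and the second by a vector of equal length in a new direction added to $E_0$. Compute the answer with $\hat A$ and return its image under an isometry $\iota$ as above. All three properties persist.

*The final matrix.* Each query moves at most one block. At the end, some block has therefore been moved at most $N'/p<m$ times and is still active. In this block, use Lemma 6.2(b) once more to transfer the weight $15s^2/16$ from the target atom $a$ to the point $a+\xi h$. Extend the representatives as before. Counting atoms and new directions gives
$$\dim E\le p(D+1)+N'D+1+2N'\le D^2\le n.$$

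Let $A=\iota\hat A\iota^T$, and let $\mathcal V$ be spanned by the eigenvectors of the $p$ target atoms. Then $\|A\|\le1$. The squared cosines of the canonical angles between $\lfloor X_{(0)}\rfloor$ and $\mathcal V$ are the target weights, which are at least $1-s^2$. The initial angle is thus at most $\theta$.

To bound the gap, consider any center $a$ and width $h$ that a block has had. Its final target is within $\xi h$ of $a$, while the corresponding nodes are at least $h/D$ from $a$. These nodes are therefore at least $\eta h$ from the target. The extra atom is at distance $\xi h\ge\eta h$ from its target. The atoms of other blocks and the eigenvalue $0$ are at distance at least $1/(2p)-2\eta\ge\eta$. Since every width is at least $\eta^{m+1}$, the gap is at least $\eta^{m+2}$.

*The error.* Let $v$ be the unit target eigenvector of the last modified block, taken positive on its atom. Let $u$ be its orthogonal projection on the returned subspace, and put $\epsilon=\|u-v\|$. The vector $u$ is a combination of known vectors, so it is given on the relevant atoms by a function $f=g/q\in\mathcal F$. Its components at $a$ and $a+\xi h$ show that
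$$f(a)\ge1-\epsilon,\qquad\sqrt{15/16}\;s\,|f(a+\xi h)|\le\epsilon.$$
Let $\beta_j\ge\beta/2$ be the adjusted node weights. By Lemma 6.2(a) and $\|u\|\le1$,
$$|f(a+\xi h)-f(a)|\le\sum_j\beta_j|f(t_j)|\le\sqrt{D\beta}<0.1.$$
If $\epsilon\le s/2$, then $\epsilon<0.36$, and these inequalities give
$$\epsilon\ge0.96\,s\,(1-0.36-0.1)>s/2,$$
a contradiction. Hence the sine of the angle between the returned subspace and $\mathcal V$ exceeds $s/2$.

By the assumption on the method, this is possible only if $\eta^{m+2}<\delta$. Since $m+2\le N/p+4$ and $\eta^{-1}\le(24(N+p)/s)^5$, inequality (6.1) follows. ∎

**COROLLARY 6.3.** *Fix $0<\theta<\pi/4$ and let $\ell=\log(1/\delta)$. Suppose that $\ell\ge p^2$, that $\ell$ is sufficiently large in terms of $\theta$, and that $n\ge36p^2(\ell+1)^2$. Let $0<\varepsilon\le\frac12\sin\theta$ satisfy $\log\log(1/\varepsilon)\le\ell/\log\ell$. For the inputs of Theorem 6.1, the least worst-case number of queries with which a deterministic method can reduce the sine of the angle to $\varepsilon$ is*
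$$\Theta\Big(p\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big).$$
*Algorithm 1.1, with the least $\gamma\ge4$ for which $\alpha(\gamma)\ge\theta$, attains this order.*

*Proof.* A step uses $2p$ queries, so Corollary 5.1 gives the upper bound. For the lower bound we may assume $N\le p\ell$. Then Theorem 6.1 applies, and $24(N+p)/s\le\ell^2$ for large $\ell$. By (6.1), $N/p+4>\ell/(10\log\ell)$. ∎

## 7. Conclusion.

For a symmetric matrix, the accuracy needed to start a cubically convergent subspace refinement does not have to depend on the eigenvalues. Any fixed bound below $\pi/4$ on the largest canonical angle suffices, and it is enough to damp the Sylvester equation of the GRQI by a suitable multiple of the residual. Gaps inside the target do not enter the estimates. A positive gap to the rest of the spectrum affects only the number of steps, and for small gaps it does so in the optimal way among deterministic methods.

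The analysis assumes exact solves, and it makes no convergence claim for initial subspaces farther than $\alpha(\gamma)$ from every invariant subspace. A rounding error analysis, and the question whether randomization can improve on Theorem 6.1, are left open.
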